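# The Limits of Strategy-proof Budgeting with an Unknown Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Knapsack Voting is strategy-proof and welfare-maximizing under $\ell_1$ costs, provided that the budget is announced before the vote. We ask whether this proviso can be dropped. In our model, voters report the order in which they would spend money on divisible projects, and a deterministic rule returns one such order. The rule is strategy-proof if truthful reporting is optimal under $\ell_1$ costs at every possible budget.

With five or more projects and any number $n\ge2$ of voters, no strategy-proof rule is anonymous and unanimous. The number five cannot be lowered in this statement: we construct such rules for three projects and any $n$, and for four projects and two voters. With six or more projects, every strategy-proof rule that is Pareto efficient at every budget is a dictatorship. Finally, if five projects cost at least $C$ each, then every anonymous and unanimous rule lets some voter gain $\Omega(C/n)$ at some budget by misreporting. This is tight for exactly five projects of cost $C$.

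## 1 Introduction

In participatory budgeting, residents vote on how public money is divided among projects. Goel, Krishnaswamy, Sakshuwong and Aitamurto (2019) proposed two ways to hold such a vote. In *Knapsack Voting*, each voter allocates the whole budget, and the dollars with the most support are funded. They proved this rule strategy-proof and welfare-maximizing under $\ell_1$ costs. In *value-for-money* voting, voters compare or rank projects by benefit per dollar. Goel et al. suggest that this could serve when the budget is not known in advance. They also caution, without a formal result, that it lacks strategic guarantees.

We study whether any rule has the advantages of both schemes. We keep the divisible projects and the utility model under which Knapsack Voting is strategy-proof, and remove the advance knowledge of the budget.

### 1.1 Voting before the budget is known

A city that does not know its budget needs a priority list, which it follows until the money runs out. One might collect a ranking from each voter and run Knapsack Voting on the top $B$ dollars of these rankings, for every $B$. The results need not form a list.

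**Example 1.** Projects $a,b,c$ cost one dollar each, and four voters rank them $abc$, $acb$, $bca$ and $cba$. With one dollar, Knapsack Voting funds $a$. With two dollars, it funds $b$ and $c$.

This example concerns only one rule. A general rule can use all of every ranking, and can fund a project early because it will be needed later. We will see that this freedom makes strategy-proofness possible for small numbers of projects.

### 1.2 Modeling assumptions: schedules and utilities

There are $n\ge2$ voters and $m$ divisible projects with costs $C_p>0$. An *allocation* is a point of $X=\prod_p[0,C_p]$, and its size is $|x|=\sum_p x_p$. Let $M=\sum_pC_p$. We write $e_p$ for the unit vectors, and read $\le$, $\wedge$ (minimum) and $\vee$ (maximum) coordinatewise.

**Definition 1 (Schedules and rules).** A *schedule* is a non-decreasing map $w:[0,M]\to X$ with $|w(B)|=B$ for all $B$. A *rule* maps each profile $(w^1,\dots,w^n)$ of schedules to a schedule, called the outcome.

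A schedule is the fractional form of a value-for-money ranking of the per-dollar sub-projects of Goel et al. If the budget turns out to be $B$, then voter $v$'s preferred allocation is $y=w^v(B)$. Her cost for an allocation $x$ of size $B$ is

$$\rho(y,x)=\tfrac12\|y-x\|_1=\sum_p(y_p-x_p)^+=\sum_p(x_p-y_p)^+ .$$

This is half her $\ell_1$ cost, and equals $B$ minus her overlap utility $|y\wedge x|$.

**Definition 2 (Properties of rules).** A rule is

- *strategy-proof* if no voter can lower her cost at any budget by reporting another schedule;
- *unanimous* if it returns $w$ when every voter reports $w$;
- *anonymous* if permuting the reports does not change the outcome;
- *efficient* if at no budget is the outcome Pareto dominated by another allocation of the same size;
- a *dictatorship* if it always returns the schedule of one fixed voter.

Efficiency implies unanimity.

### 1.3 Our contributions

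For a known budget, Knapsack Voting is strategy-proof, anonymous and efficient. For an unknown budget, very little of this survives.

**Result 1 (Theorem 1).** *For $m\ge5$ and every $n\ge2$, no rule is strategy-proof, anonymous and unanimous.*

No continuity or neutrality is assumed. We first find a small box of allocations in which each dispute between two projects has a fixed winner. For two voters, these disputes order the projects linearly, and any five ordered projects give a contradiction. We then show how to remove one voter at a time.

The impossibility has a quantitative form, which also holds for rankings of whole dollars when costs are large enough.

**Result 2 (Theorem 2).** *If five projects cost at least $C$ each, then every anonymous and unanimous rule admits a manipulation that gains $\Omega(C/n)$. For exactly five divisible projects of cost $C$, this order is optimal.*

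Giving up anonymity does not help if any form of welfare maximization that implies efficiency is to be kept.

**Result 3 (Theorem 3).** *For $m\ge6$, every strategy-proof and efficient rule is a dictatorship.*

Finally, the threshold in Result 1 is the smallest one that works for all $n$.

**Result 4 (Theorem 4).** *Strategy-proof, anonymous and unanimous rules exist for $m=3$ and every $n$, and for $m=4$ and $n=2$.*

### 1.4 A discussion of the assumptions

Strategy-proofness at every budget is equivalent to truthful reporting minimizing a voter's expected cost under every belief she might hold about the budget. We do not treat the weaker requirement for a single prior known to the designer.

Our rules are deterministic. This is necessary, since choosing a dictator uniformly at random is anonymous, unanimous and strategy-proof.

The results also apply to ordinary knapsack ballots. Take one strategy-proof, anonymous and unanimous mechanism for each budget. If the outcome grew whenever all ballots grew, these mechanisms would form a rule in our sense. So for $m\ge5$, every such family sometimes cuts a project when the budget rises and every voter only adds to her ballot.

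### 1.5 Related Work

For a known budget, strategy-proof welfare maximization under $\ell_1$ costs is due to Lindner et al. (2008) and Goel et al. (2019). Freeman et al. (2021) placed it in the family of moving-phantom mechanisms, and de Berg et al. (2024) found strategy-proof mechanisms outside that family. Brandt et al. (2024) proved that strategy-proofness, efficiency and proportionality are incompatible. Schmidt-Kraepelin et al. (2025) proved a dictatorship theorem for fractional ballots and integral outcomes. All of these works fix the budget. Our impossibilities need no proportionality, and ballots and outcomes lie in the same space.

The requirement that outcomes grow with the budget is familiar from apportionment (Balinski and Young, 1982), committee elections (Elkind et al., 2017) and indivisible budgeting (Talmon and Faliszewski, 2019). Example 1 is an instance of the known failure of committee monotonicity for the Bloc rule.

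The closest result in form is that of Lederer (2026), who aggregates rankings when voters minimize Kemeny distance. Using a SAT solver, he shows that anonymity, pairwise unanimity and strategy-proofness are incompatible for at least five alternatives and even $n$, and for four alternatives and $n$ divisible by four. His preferences differ from ours, so neither theorem is a special case of the other. Our proof is by hand and covers odd $n$. The theorem of Gibbard (1973) and Satterthwaite (1975) does not apply here, as Result 4 shows.

We use several classical ideas. Lemma 1 is standard reasoning about attainable outcomes (Barberà and Peleg, 1990), and its part (c) appears for fixed budgets in Cembrano et al. (2026). Lemma 2 is related to the uncompromisingness of Border and Jordan (1983). Section 3 uses decisive coalitions in the manner of Arrow (1951), and ends with an impartial division of a dollar in the sense of de Clippel et al. (2008). Our constructions build on the median rules of Moulin (1980) and on moving phantoms.

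## 2 Anonymous rules: five projects are too many

In this section we prove the following theorem and then extend it to approximate strategy-proofness.

**Theorem 1.** *If $m\ge5$ and $n\ge2$, then no rule is strategy-proof, anonymous and unanimous.*

### 2.1 Basic consequences of strategy-proofness

A schedule $w$ *visits* $y$ if $w(|y|)=y$. Every finite increasing sequence of allocations is visited by some schedule. A schedule *runs the word* $abc\cdots$ *from* $q$ if it visits $q$, $q+e_a$, $q+e_a+e_b$, and so on. If $q$ is not named, it is $0$. Unspecified parts of a schedule are arbitrary.

**Lemma 1.** *Every strategy-proof rule has the following properties.*

*(a) If a voter switches between two schedules that visit $y$, her cost at budget $|y|$ is unchanged.*

*(b) If the outcome visits $x$, and some voters switch to schedules that visit $x$, then the outcome still visits $x$.*

*(c) Voters who all visit $y$ cannot lower their cost at budget $|y|$ by a joint misreport.*

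*(d) If the rule is unanimous and all voters visit $y$, then so does the outcome.*

*Proof.* For (a), apply strategy-proofness in both directions. For (b), switch the voters one at a time. Each could obtain cost zero with her old report, so she obtains it with the new one. For (c), return the voters to their true reports one at a time. No step increases the distance of the outcome from $y$. For (d), apply (b) to a unanimous profile that visits $y$. ∎

The lemma gives two ways to derive new rules from a strategy-proof, unanimous rule.

- *Merging.* Treat a group that reports one common schedule as a single voter. By (c), this preserves strategy-proofness. It also preserves unanimity and efficiency.
- *Restriction.* Given $y\le z$, let everyone follow fixed common schedules up to $y$ and after $z$. By (d), we obtain a strategy-proof, unanimous rule on the box $[y,z]$, with all the voter symmetries of the original. Projects with $y_p=z_p$ drop out.

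We freely translate boxes and rescale the unit of money.

### 2.2 Contests between two projects

Fix a strategy-proof, unanimous rule for two voters, and distinct projects $a,b$. A *square* $(q,s)$ consists of $q\in X$ and $s>0$ with $q+se_a+se_b\in X$. In its *contest*, both voters visit $q$ and $q+se_a+se_b$. In between, voter 1 visits $q+se_a$ and voter 2 visits $q+se_b$.

By Lemma 1(d), the outcome at budget $|q|+s$ is

$$q+(s-r)e_a+re_b\qquad\text{for some } r=r(q,s)\in[0,s].$$

By Lemma 1(a), $r$ does not depend on the rest of the schedules. Voter 1 *wins* the square if $r=0$, and voter 2 wins it if $r=s$. The next lemma also holds with the voters exchanged and $a,b$ exchanged.

**Lemma 2.** *Let $(q,s)$ be a square and $r=r(q,s)$.*

*(a) Voter 1 wins $(q+re_b,\,s-r)$ if $r<s$, and voter 2 wins $(q+(s-r)e_a,\,r)$ if $r>0$.*

*(b) If voter 1 wins $(q,s)$, then in every profile in which she visits $q+se_a$, the outcome $x$ at that budget satisfies $\rho(q+se_b,x)\ge s$.*

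*(c) If voter 1 wins $(q,s)$, then she wins every square $(q+\alpha e_a+\beta e_b,\,t)$ with $0\le\beta\le\alpha$ and $\alpha+t\le s$.*

*Proof.* (a) Voter 2's contest schedule for $(q,s)$ is also a contest schedule for $(q+re_b,s-r)$. Voter 1's corner of this smaller square is the current outcome. By Lemma 1(b), it remains the outcome when she switches to the smaller contest. The other claim is symmetric.

(b) Fix voter 1's schedule. If voter 2 reports a contest schedule, the outcome is $q+se_a$ by Lemma 1(b), and voter 2 has cost $s$. By strategy-proofness, no report of hers brings the outcome closer to $q+se_b$.

(c) We first show that, for $0<t\le s$, voter 1 wins the three corner squares

$$(q+(s-t)(e_a+e_b),\,t),\qquad (q+(s-t)e_a,\,t),\qquad (q,t).$$

The second follows from (b).

For the first and third, note that in the contest for $(q,s)$ the outcome follows voter 1 across the whole square. Switch the voters one at a time to the smaller contest, while both still visit $q$ and $q+se_a+se_b$. Consider the middle budget of the smaller square. The voters' allocations there do not change, and the slice of the large square at this budget is exactly the segment between them. By Lemma 1(a) and (d), the outcome at this budget does not move.

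Now shrink $(q,s)$ in these three ways in turn, to sides $s-\beta$, $s-\alpha$ and $t$. ∎

**Definition 3 (Holding and regularity).** A voter *holds $a$ against $b$* if, for every profile and budget, her allocation $y$ and the outcome $x$ satisfy

$$(y_a-x_a)^++(x_b-y_b)^+\le\rho(y,x).\tag{1}$$

A two-voter rule is *regular* if, for each ordered pair $(a,b)$ of distinct projects, voter 1 holds $a$ against $b$ or voter 2 holds $b$ against $a$.

We use (1) through two special cases. Suppose that a voter holds $a$ against $b$.

- **(H1)** If $x_p\ge y_p$ for all $p\ne a$, then $x_b=y_b$.
- **(H2)** If $x_p\le y_p$ for all $p\ne b$, then $x_a=y_a$.

Indeed, $\rho(y,x)$ equals $y_a-x_a$ in the first case and $x_b-y_b$ in the second. The two alternatives in the definition of regularity exclude each other, since together they would give $r=0$ and $r=s$ in a contest.

**Lemma 3.** *Every strategy-proof, unanimous two-voter rule has a regular restriction to some $m$-dimensional cube.*

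*Proof.* Holding persists under further restriction, so it suffices to treat one ordered pair $(a,b)$ at a time. Apply Lemma 2(a) to the square $(0,\min_pC_p)$. By symmetry, we may assume that voter 1 wins a square $(q,s)$ with $q$ supported on $\{a,b\}$ and $s\le\min_p C_p$.

Let $h\ge0$ satisfy $h_a=h_b=0$ and $\delta:=|h|\le s/8$. Put $r=r(q+h,s)$. We claim that $r\le2\delta$.

Suppose not, and let $q'=q+(s-r)e_a$. By Lemma 2(c), voter 1 wins $(q',r)$. By Lemma 2(a) and (c), voter 2 wins $(q'+h,r-\delta)$. Let both voters visit $q'$ and $q'+h+re_a+re_b$. In between, let voter 1 visit $q'+re_a$ and voter 2 visit $q'+h+(r-\delta)e_b$.

Write the outcome at budget $|q'|+r$ as $q'+u$. Then $u\ge0$ and $u_a+u_b\ge r-\delta$. Lemma 2(b) for voter 1 gives $u_b=0$. Hence $u_a\ge r-\delta$, and

$$\rho\big(q'+h+(r-\delta)e_a,\;q'+u\big)\le\delta<r-\delta .$$

This contradicts Lemma 2(b) for voter 2, and proves the claim.

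Thus voter 1 wins $(q+h+re_b,s-r)$, where $r\le s/4$. By Lemma 2(c), she wins every square contained in the box

$$Q=\Big\{q+u:\ u_a\in[\tfrac s2,\tfrac{3s}4],\ u_b\in[\tfrac s4,\tfrac s2],\ u_p\in[0,\tfrac s{8m}]\text{ for }p\ne a,b\Big\}.$$

Restrict the rule to a cube of side $t$ whose concentric cube of side $3t$ lies in $Q$. Let $y$ be voter 1's allocation in the smaller cube and $x$ the outcome. Voter 1 wins the square $(y-te_a,t)$ of the original rule, and $|x_p-y_p|\le t$ for all $p$. So Lemma 2(b) gives

$$t\le\rho(y-te_a+te_b,\,x)=t+\rho(y,x)-(y_a-x_a)^+-(x_b-y_b)^+ .$$

This is (1). ∎

### 2.3 The case of two voters

Throughout this subsection, the rule is strategy-proof, unanimous and regular, and its box is scaled to be $[0,2]^m$. The voters are $i$ and $j$, in either order. Write $a\succ b$ if both hold $a$ against $b$.

**Lemma 4.** *The relation $\succ$ is a strict partial order.*

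*Proof.* It is asymmetric because the alternatives in Definition 3 exclude each other.

Suppose $a\succ b\succ c$. Let $i$ run $abbc$ and $j$ run $bcab$. The outcome $x(\cdot)$ visits $e_a+2e_b+e_c$. At budget 1, (H1) gives $x_b(1)=0$ for $i$ and $x_c(1)=0$ for $j$, so $x(1)=e_a$. At budget 3, (H2) for $i$ gives $x_b(3)=2$, so $x(3)=e_a+2e_b$.

It follows that $x(2)=e_a+e_b$, whereas $j$'s allocation is $e_b+e_c$. By (H1), $j$ does not hold $c$ against $a$. By regularity, $i$ holds $a$ against $c$. This applies to both choices of $i$, so $a\succ c$. ∎

The next lemma shows that the order in which a voter lists four projects restricts what the other voter can obtain.

**Lemma 5.** *Let $a\succ b\succ c\succ d$, and let voter $i$ run $dbca$ from $q$. Whatever $j$ reports, the outcome satisfies*

$$\rho\big(q+e_c,\ x(|q|+1)\big)\ge1\qquad\text{and}\qquad\rho\big(q+e_a+e_c+e_d,\ x(|q|+3)\big)\ge1 .$$

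*Proof.* We measure allocations and budgets from $q$, and all words are run from $q$. In each profile below, the outcome visits $0$ and $e_a+e_b+e_c+e_d$. By strategy-proofness for $j$, it suffices to prove each inequality for one schedule of $j$ that visits the allocation in question.

*First inequality.* Let $j$ run $cabd$. She holds $a,b,c$ against $d$, so (H2) gives $x(3)=e_a+e_b+e_c$. Hence $x_d(2)=0$. She also holds $a$ against $b$, so (H2) now gives $x_a(2)=1$.

If $i$ ran $abcd$ instead, both voters would visit $e_a+e_b+e_c$. By (H2) for $i$, the outcome at budget 2 would be $e_a+e_b$. This is at distance 1 from her true allocation $e_b+e_d$, so strategy-proofness gives $x_b(2)+x_d(2)\ge1$. Thus $x(2)=e_a+e_b$, and $x_c(1)=0$.

*Second inequality.* Let $j$ run $acdb$. By (H1) for $j$, we have $x(1)=e_a$. She holds $c$ against $d$, so (H1) then gives $x_d(2)=0$.

If $i$ ran $abcd$ instead, both voters would visit $e_a$. By (H1) for $i$, the outcome at budget 2 would be $e_a+e_b$. As before, $x_b(2)+x_d(2)\ge1$. Hence $x_b(3)\ge x_b(2)=1$. ∎

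**Lemma 6.** *Theorem 1 holds for $n=2$.*

*Proof.* Restrict to five projects and apply Lemma 3. By anonymity, the two voters hold the same pairs. So by regularity and Lemma 4, $\succ$ is a linear order. Number the projects so that $1\succ2\succ3\succ4\succ5$, and let the voters run

$$\text{voter 1: }\ 5\,2\,4\,2\,3\,1,\qquad\qquad\text{voter 2: }\ 5\,3\,4\,2\,2\,1 .$$

Both visit $e_5$ and $e_5+2e_2+e_3+e_4$. The outcome $x$ at budget 3 therefore satisfies

$$x_1=0,\qquad x_5=1,\qquad x_3,x_4\le1,\qquad x_2+x_3+x_4=2.$$

Voter 2's cost is $x_2$. By copying voter 1 she would have cost 1, so $x_2\le1$.

Voter 1 runs $4231$ from $e_5+e_2$, so the first part of Lemma 5 gives

$$1\le\rho(e_5+e_2+e_3,\,x)=x_4 .$$

Voter 2 runs $5342$ from $0$, so the second part gives

$$1\le\rho(e_5+e_2+e_4,\,x)=x_3 .$$

Hence $x=e_5+e_3+e_4$. But voter 1's allocation is $e_5+e_2+e_4$, and she holds 2 against 3. This contradicts (H1). ∎

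### 2.4 Removing a voter

For even $n$, Theorem 1 follows by merging the voters into two equal groups. For odd $n$, we would like to fix one voter's report, but this can destroy unanimity for the others. A suitable choice of report avoids the problem.

**Lemma 7.** *Let $F$ be a strategy-proof, unanimous rule for $n\ge3$ voters that is invariant under exchanging voters $1$ and $n$. Then there is a strategy-proof, unanimous rule on $[0,1]^m$ for voters $1,\dots,n-1$ that has all of $F$'s symmetries among these voters.*

*Proof.* Merge voters $1,\dots,n-1$ into one voter $K$. By Lemma 3, we may restrict $F$ so that the merged rule is regular on $[0,2]^m$.

We claim that if voter $n$ holds $a$ against $b$, then so does $K$. Suppose that $K$ reports $w$ and the outcome at budget $B$ is $x$. Exchange the reports of voters $1$ and $n$. Then let voters $1,\dots,n-1$ switch to a common schedule visiting $x$. By Lemma 1(b), the outcome is still $x$, and voter $n$ now has allocation $w(B)$. So (1) holds with $y=w(B)$, as claimed.

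Consequently, if $K$ does not hold $a$ against $b$, then $b\succ a$. By Lemma 4, we can renumber the projects so that $K$ holds each project $k$ against every $p<k$. Fix a report for voter $n$ that runs $12\cdots m$.

We show that $K$ can make the outcome visit any $z\in[0,1]^m$. Let $z^k=(z_1,\dots,z_k,0,\dots,0)$. The allocation $z^0=0$ is attainable. Suppose that $z^{k-1}$ is attainable, and let $K$ visit $z^{k-1}$, $z^k$ and $e_1+\dots+e_k$. By Lemma 1(b) and (d), the outcome $x$ at budget $|z^k|$ satisfies

$$z^{k-1}\le x\le e_1+\dots+e_k .$$

So $x_p\ge z^k_p$ for all $p\ne k$. By (H1), $x_p=z_p$ for all $p<k$, and therefore $x=z^k$. This completes the induction.

Now let voters $1,\dots,n-1$ report schedules on $[0,1]^m$, each followed by one fixed continuation. All $n$ voters visit $(1,\dots,1)$, so this defines a strategy-proof rule on $[0,1]^m$ with the required symmetries. Every allocation is attainable, so the rule is unanimous by Lemma 1(b). ∎

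*Proof of Theorem 1.* Apply Lemma 7 until two voters remain, and then apply Lemma 6. ∎

### 2.5 An extension to approximate strategy-proofness and whole dollars

In the *per-dollar model*, costs and budgets are integers. Ballots and outcomes are rankings of all the dollars, with the dollars of each project in their natural order. In either model, the *manipulability* of a rule is the supremum of the cost reductions that one voter can obtain, over all profiles, budgets and misreports.

**Theorem 2.** *There are absolute constants $\gamma>0$ and $C_0$ with the following property. If $n\ge2$ and at least five projects cost at least $C$ each, then every anonymous and unanimous rule has manipulability at least $\gamma C/n$. This holds for every $C>0$ in the fractional model, and for every integer $C\ge C_0$ in the per-dollar model.*

We defer the proof to the Appendix. It uses compactness and gives no explicit constants.

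In the fractional model, the average of the reported schedules is an anonymous and unanimous rule. One voter moves its outcome at budget $B$ by at most $B/n$. So for five projects of cost $C$, the least possible manipulability is $\Theta(C/n)$.

## 3 Efficient rules: only dictatorships remain

We now drop anonymity and ask for efficiency instead.

**Theorem 3.** *If $m\ge6$, then every strategy-proof and efficient rule is a dictatorship.*

We first treat two voters. The general case then reduces to three voters, any two of whom can impose an allocation. For allocations of equal size, we say that $x$ lies *between* $y$ and $z$ if $y\wedge z\le x\le y\vee z$. Equivalently, $\rho(y,x)+\rho(x,z)=\rho(y,z)$.

### 3.1 Two voters

**Lemma 8.** *For $m\ge3$, every strategy-proof and efficient two-voter rule is a dictatorship.*

*Proof.* The outcome lies between the voters' allocations $y$ and $z$, since otherwise some point of the segment from $y$ to $z$ dominates it. So the two costs sum to $\rho(y,z)$. By Lemma 1(a), voter 1's cost is therefore a function $\varphi(y,z)$ of these allocations alone.

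Suppose $y\le y'$ and $z\le z'$, and the two budgets differ by $\delta$. Schedules visiting both pairs show that $|\varphi(y,z)-\varphi(y',z')|\le\delta$. Any two nearby pairs lie below a common nearby pair, so $\varphi$ is continuous.

Let $W_{ab}$ be the set of interior points $y$ of $X$ for which the function

$$\psi(t)=\varphi\big(y,\,y+t(e_b-e_a)\big)$$

vanishes at some $t_0>0$. For such $y$, strategy-proofness for voter 2 gives $|t_0-\psi(t)|\ge t_0$ for all feasible $t$. Since $\psi$ is continuous and non-negative, it vanishes identically. It follows that $W_{ab}$ is closed in the interior of $X$. By Lemma 2(a), we may name the voters so that some $W_{ab}$ is non-empty.

Let $y\in W_{ab}$ and $z=y+t(e_b-e_a)$, with $t$ small and $0<\varepsilon<t$. We show that

$$y+\varepsilon e_b\in W_{ac}\ \ (c\ne a),\qquad\qquad y-\varepsilon e_a\in W_{cb}\ \ (c\ne b).\tag{2}$$

For the first claim, let the voters visit $y$ and $z$, and then $y'=y+\varepsilon e_b$ and $z'=z+\varepsilon e_c$. The later outcome is at least $y$ and at least $y'\wedge z'$, so it equals $y'$. Thus voter 2 can obtain nothing closer to $z'$ than $y'$. The point $z''=y'+\varepsilon(e_c-e_a)$ lies between $y'$ and $z'$, so she can obtain nothing closer to $z''$ than $y'$ either. Hence $\varphi(y',z'')=0$.

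For the second claim, let the voters visit $y'=y-\varepsilon e_a$ and $z'=z-\varepsilon e_c$ before $y$ and $z$. The earlier outcome is at most $y$ and at most $y'\vee z'$, so it equals $y'$. Now argue as before, with $z''=y'+\varepsilon(e_b-e_c)$.

Letting $\varepsilon\to0$ in (2) gives $W_{ab}\subseteq W_{ac}$ and $W_{ab}\subseteq W_{cb}$. As $m\ge3$, all these sets equal one non-empty set $W$. By (2), $W$ is open as well as closed on each axis-parallel line in the interior of $X$. So $W$ is the whole interior.

Finally, suppose that interior allocations $y,z$ give an outcome $x\ne y$. Let voter 2 switch to a schedule visiting $x$, which keeps the outcome at $x$. Choose $a,b$ with $y_a>x_a$ and $y_b<x_b$. For small $\varepsilon$, the point $x+\varepsilon(e_a-e_b)$ belongs to $W_{ab}$, so voter 1 can obtain it. It is closer to $y$ than $x$ is, a contradiction. Thus $\varphi=0$ in the interior, and by continuity everywhere. ∎

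### 3.2 Three voters

Call a set of voters *decisive* if the outcome visits every allocation that all its members visit.

**Lemma 9.** *Consider a strategy-proof and efficient three-voter rule for which every pair of voters is decisive. If the coordinatewise median $\mu$ of the three allocations at budget $B$ has size $B$, then the outcome at $B$ is $\mu$.*

*Proof.* Let $x$ be the outcome, and let $y,z$ be the allocations of any two voters $i,j$. We first show that

$$x\ge y\wedge z\qquad\text{or}\qquad x\le y\vee z.\tag{3}$$

Otherwise, there are $a,b$ with $x_a<\min(y_a,z_a)$ and $x_b>\max(y_b,z_b)$. For small $\varepsilon$, the costs of both $i$ and $j$ strictly decrease along the segment from $x$ to $x'=x+\varepsilon(e_a-e_b)$.

Let the third voter switch to a schedule visiting $x-\varepsilon e_b$, $x$ and $x+\varepsilon e_a$. The outcome remains $x$. Now let $i$ report a schedule visiting $x-\varepsilon e_b$, $x'$ and $x+\varepsilon e_a$. These two voters are decisive, so the new outcome lies on the segment from $x$ to $x'$. Voter $j$ could obtain $x'$ by copying $i$, so the new outcome is $x'$. Thus $i$ has gained by misreporting, and (3) follows.

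Next, suppose that the third voter's allocation $u$ lies between $y$ and $z$. We claim that $x=u$. If not, choose $a,b$ with $x_a<u_a$ and $x_b>u_b$. By symmetry, assume $y_a\ge u_a$.

Applying (3) to $y$ and $u$ gives $x\le y\vee u$. Hence $y_b>u_b$, and so $z_b\le u_b<x_b$. Applying (3) to $z$ and $u$ now gives $x\ge z\wedge u$. These two bounds on $x$ imply

$$\rho(y,x)\le\rho(y,u)\qquad\text{and}\qquad\rho(z,x)\le\rho(z,u).$$

The right-hand sides sum to $\rho(y,z)$, so both inequalities are equalities. Then $u$ Pareto dominates $x$, which proves the claim.

The median $\mu$ lies between any two of the three allocations, so each voter can obtain it. Hence $x$ costs each voter at most as much as $\mu$ does. But $\mu$ is the unique minimizer of the total cost, so $x=\mu$. ∎

*Proof of Theorem 3.* Split the voters into any two non-empty groups and merge each group. By Lemma 8, one group $T$ is a dictator of the merged rule. Then $T$ is decisive. Indeed, if $T$ reports a common schedule, the other voters can all switch to the outcome without changing it, so the outcome is $T$'s schedule. Lemma 1(b) extends this to members of $T$ who merely visit a common allocation.

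Let $D$ be a minimal decisive set. If $|D|=1$, the rule is a dictatorship. Otherwise, split $D$ into non-empty sets $D_1,D_2$, and let $D_3$ be the remaining voters. Neither $D_1$ nor $D_2$ is decisive, so $D_2\cup D_3$ and $D_1\cup D_3$ are decisive. In particular, $D_3\ne\emptyset$. Merging these three groups gives a rule as in Lemma 9. We show that no such rule exists.

Rescale so that all costs are at least 4. Name six projects $p_{ij}$, one for each ordered pair of distinct voters. Voter $v$ spends as follows.

- At budget 12, she gives $p_{ij}$ the amount $4$ if $v=i$, the amount $2$ if $v=j$, and $0$ otherwise.
- Her 13th dollar goes to a fixed project $o_v$, one of the two among these six to which she gave $0$.
- With her 14th dollar, she either *passes* by spending it on $o_v$, or *helps* a voter $i\ne v$ by spending it on $p_{iv}$.
- She then visits the allocation that gives 4 to each of the six projects and nothing to the others.

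At budget 12, the median $\mu$ gives 2 to each of the six projects. By Lemma 9, it is the outcome. The outcome at budget 13 is therefore $\mu+u$, where $u\ge0$ has size 1. By Lemma 1(d), $u$ is supported on the six projects.

For $\{i,j,k\}=\{1,2,3\}$, define $s_i=u_{p_{ij}}+u_{p_{ik}}$. Then $s_1+s_2+s_3=1$, and voter $i$'s cost at budget 13 is $4-s_i$. By Lemma 1(a), $s_i$ does not depend on what $i$ does with her 14th dollar.

Suppose that $j$ and $k$ help $i$, and $i$ passes. The median at budget 14 is $\mu+e_{p_{ij}}+e_{p_{ik}}$. It has size 14, so it is the outcome, and this forces $s_i=1$. Hence, whenever both other voters help $i$, we have $s_i=1$ and $s_j=s_k=0$, whatever $i$ does.

Finally, let 1 help 2, let 2 help 3, and let 3 help 1. If voter 1 helped 3 instead, we would have $s_3=1$ and $s_1=0$. She cannot affect $s_1$, so $s_1=0$ in the cyclic profile as well. In the same way, $s_2=s_3=0$. This contradicts $s_1+s_2+s_3=1$. ∎

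## 4 Strategy-proof rules for few projects

The two rules in this section consult a voter's schedule at budgets other than the one being allocated.

**Theorem 4.** *A strategy-proof, anonymous and unanimous rule exists (a) for $m=3$ and every $n\ge2$, and (b) for $m=4$ and $n=2$.*

### 4.1 Three projects

Let $\operatorname{med}$ denote the $\lceil n/2\rceil$-th smallest of $n$ numbers. Deleting project 1 from $w^v$ gives a schedule $u^v$ on projects 2 and 3. Formally, $u^v(r)$ is the unique pair of the form $(w^v_2(B),w^v_3(B))$ whose sum is $r$. At budget $B$, set

$$x_1=\operatorname{med}_v w^v_1(B),\qquad r=B-x_1,\qquad x_2=\operatorname{med}_v u^v_2(r),\qquad x_3=r-x_2 .$$

*Proof of Theorem 4(a).* Each median is some voter's value, so $x\in X$. An order statistic of non-decreasing 1-Lipschitz functions is non-decreasing and 1-Lipschitz. Hence $x_1$ and $r$ increase weakly with $B$, and $x_2$ and $x_3$ increase weakly with $r$. So the outcome is a schedule. Anonymity and unanimity are immediate.

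Fix $B$, a voter $v$ with allocation $y$, and the other reports. Her report places $x_1$ in an interval $I$ determined by the others, and the truthful report selects the point of $I$ nearest to $y_1$.

Given $r$, her report likewise places $x_2$ in an interval $[l(r),h(r)]$. Each endpoint is an order statistic of the other voters' values or a feasibility bound, so it is non-decreasing and 1-Lipschitz in $r$. Define

$$\Delta(r)=\min_{l(r)\le\xi\le h(r)}\big(|y_2-\xi|+|y_3-(r-\xi)|\big).$$

If $\xi(r)$ is a fixed convex combination of $l(r)$ and $h(r)$, then the curve $(\xi(r),r-\xi(r))$ has unit $\ell_1$ speed. Therefore $\Delta$ is 1-Lipschitz.

Every report satisfies

$$\|y-x\|_1\ge|y_1-x_1|+\Delta(B-x_1).$$

Since $\Delta$ is 1-Lipschitz, the right-hand side is minimized over $I$ at the point nearest to $y_1$.

The truthful report also achieves equality. The pair $u^v(r)$ is comparable with $(y_2,y_3)$, so $\xi=u^v_2(r)$ is an unconstrained minimizer of the convex function in the definition of $\Delta$. The median selects the point of $[l(r),h(r)]$ nearest to this minimizer. ∎

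### 4.2 Four projects and two voters

For allocations $y$ and $z$, define

$$y\circ z=\big(\max(y_1,z_1),\ \max(y_2,z_2),\ \min(y_3,z_3),\ \min(y_4,z_4)\big).$$

Let $y,z$ be the voters' allocations at budget $B$. We name one voter the *leader* and the other the *follower*.

- If $|y\circ z|>B$ (*excess*), the leader is the voter who gives more to project 1.
- If $|y\circ z|<B$ (*shortfall*), the leader is the voter who gives less to project 4.
- If $|y\circ z|=B$ (*balance*), either voter may lead.

The outcome is

$$w^{\mathrm{leader}}(B)\circ w^{\mathrm{follower}}(t),\qquad\text{with $t$ chosen so that the size is $B$.}\tag{4}$$

The follower's schedule thus acts as a moving phantom.

*Proof of Theorem 4(b).* We first check that the rule is well defined. If $y\ge z$ on projects 1 and 2, then $y\circ z\le y$. So under excess, one voter gives strictly more to project 1 and the other strictly more to project 2. Similarly, under shortfall, one gives strictly less to project 4 and the other strictly less to project 3.

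The vector in (4) is continuous and non-decreasing in $t$. Its size is at most $B$ at $t=0$ and at least $B$ at $t=M$. So a suitable $t$ exists, and the outcome does not depend on its choice. We have $t<B$ under excess and $t>B$ under shortfall. Under balance, the outcome is $y\circ z$. The rule is anonymous and unanimous.

Next, we check monotonicity. With the leader and $t$ fixed, raising $B$ by $\delta$ raises the size in (4) by at most $\delta$. So $t$ need never decrease, and the outcome grows as long as the leader stays the same. By continuity, the leader is constant on each maximal interval of unbalanced budgets, and she may also lead at its endpoints. On the balanced budgets, $y\circ z$ is non-decreasing. Hence the outcome is a schedule.

For strategy-proofness, fix a voter with true allocation $y$ at budget $B$, and let $z(\cdot)$ be the other voter's schedule. Whatever she reports, the outcome $x'$ has two properties:

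1. For some $t$, we have $x'_p\ge z_p(t)$ for $p=1,2$, and $x'_p\le z_p(t)$ for $p=3,4$.
2. We have $x'_1\ge z_1(B)$ and $x'_4\le z_4(B)$.

The first is immediate from (4), and so is the second when the other voter can lead. If she leads under excess, the second holds because she gives more to project 1 and $t<B$. If she leads under shortfall, it holds because she gives less to project 4 and $t>B$.

Suppose that she leads when truthful, with parameter $t^*$. Her cost is

$$\sum_{p=1,2}\big(z_p(t^*)-y_p\big)^+=\sum_{p=3,4}\big(y_p-z_p(t^*)\big)^+ .$$

An outcome with property 1 costs her at least the left side if $t\ge t^*$, and at least the right side if $t\le t^*$.

Suppose that she follows when truthful. Under excess, the outcome exceeds $y$ only on project 1, and her cost is $z_1(B)-y_1$. Under shortfall, it falls below $y$ only on project 4, and her cost is $y_4-z_4(B)$. By property 2, neither cost can be improved. ∎

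## 5 Conclusions and open questions

The guarantees of Knapsack Voting depend on announcing the budget. If a deterministic spending order must be strategy-proof at every budget, then anonymity and unanimity are incompatible from five projects on, and efficiency forces a dictator from six projects on.

Three questions remain open. We do not know whether a strategy-proof, anonymous and unanimous rule exists for four projects and $n\ge3$; by Lemma 7, a negative answer for three voters would settle all larger $n$. We do not know whether six is the least number of projects for Theorem 3. Finally, our results do not determine how well a strategy-proof rule that is neither anonymous nor efficient can approximate the welfare of Knapsack Voting.

## Appendix: Proof of Theorem 2

Suppose that the theorem fails. Then there are anonymous and unanimous rules $F_k$ with the following data: $n_k$ voters, five projects of cost at least an integer $L_k$, and manipulability $\varepsilon_k$, where

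$$L_k\to\infty\qquad\text{and}\qquad n_k\varepsilon_k/L_k\to0 .$$

In the fractional model, we obtain the first limit by rescaling. We will build from these rules an exactly strategy-proof rule on $[0,1]^5$.

*Grouping the voters.* If $n_k$ is even, form two equal groups. If $n_k=3$, form three singletons. If $n_k\ge5$ is odd, form three singletons and two further groups of size $(n_k-3)/2$. Passing to a subsequence, we may assume that the same case occurs for all $k$.

*Rounding the reports.* Given a schedule $w$ on $[0,1]^5$, define a ranking $w^{(k)}$ as follows. It begins with the first $L_k$ dollars of each of the five projects, in the order in which $L_kw$ completes them, with ties broken in a fixed way. The remaining dollars follow in a fixed order.

This ranking visits the coordinatewise floor of $L_kw(B)$ for every $B\in[0,5]$. Hence

$$\big\|w^{(k)}(\lfloor L_kB\rfloor)-L_kw(B)\big\|_1\le10.\tag{5}$$

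*Passing to the limit.* Fix a non-principal ultrafilter on the indices $k$. Given one schedule on $[0,1]^5$ for each group, let all members of each group report its rounding to $F_k$. Take the outcome at budget $\lfloor L_kB\rfloor$, keep its five chosen coordinates, and divide by $L_k$. The limit along the ultrafilter defines the outcome of a map $G$ at budget $B$.

The proof of Lemma 1(c) shows that voters with a common allocation gain at most $n_k\varepsilon_k$ from a joint misreport. At budget $5L_k$, all voters give $L_k$ to each of the five projects, and they could obtain this allocation by a unanimous report. So the outcome of $F_k$ is within $n_k\varepsilon_k$ of it. By monotonicity, at every budget up to $5L_k$, at most $n_k\varepsilon_k=o(L_k)$ is spent outside these $5L_k$ dollars.

It follows that the outcome of $G$ lies in $[0,1]^5$, has size $B$, and is non-decreasing in $B$. So $G$ is a rule. By (5), it is unanimous. By (5) and the bound on joint gains, it is strategy-proof. It is also invariant under exchanging two groups that have equal size for all $k$.

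*The contradiction.* With two or three groups, $G$ is anonymous, contrary to Theorem 1. With five groups, use Lemma 7 to remove one of the three singletons. Then merge each remaining singleton with one of the two further groups. The result is a strategy-proof, anonymous and unanimous rule for two voters and five projects, again contrary to Theorem 1. ∎
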